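# A finite matrix test for the P-property in second-order cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the P-property of a real $n\times n$ matrix $M$ on a single second-order cone is equivalent to at most $4n-3$ explicit inequalities. One of them is $\det M>0$, and the others are indexed by real eigenvalues of two matrices of order $2n-2$. No assumption is made on $M$. The test also determines what the generalized Jacobian condition of Miao and Chen characterizes: it is sufficient for the P-property, but for every $n\ge3$ it is not necessary. For a product of $r$ second-order cones and rational data, the P-property is decidable in polynomial time when $r$ is fixed. The exponent is $O(r)$, and it cannot be $o(r)$ unless the exponential time hypothesis fails. When $r$ is unrestricted, the problem is complete for the universal theory of the reals, already for cones of dimension three. An application to absolute value equations is included.

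*MSC:* 90C33, 15A18, 17C20, 68Q17

*Keywords:* Second-order cone linear complementarity problem; P-property; Eigenvalue test; Computational complexity; Absolute value equations

## 1. Introduction

For $n\ge2$, let
$$\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}$$
be the second-order cone. With data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the second-order cone linear complementarity problem SOCLCP$(M,q)$ asks for a vector $x$ such that
$$x\in\mathcal K^n,\qquad Mx+q\in\mathcal K^n,\qquad \langle x,Mx+q\rangle=0. \tag{1}$$

When the cone is replaced by the nonnegative orthant, the theory rests on the equivalence of three statements [7]:

(a) The problem has exactly one solution for each $q$.

(b) If $x_i(Mx)_i\le0$ for all $i$, then $x=0$.

(c) The principal minors of $M$ are positive.

Gowda, Sznajder and Tao [11] carried (b) over to Euclidean Jordan algebras and called it the P-property. They proved that it gives (1) a nonempty compact solution set for every $q$. They also proved that the globally uniquely solvable (GUS) property (a) is equivalent to the P-property together with cross commutativity. The definition of the P-property quantifies over infinitely many vectors, so one would like a counterpart of (c), that is, a finite list of inequalities computed from $M$.

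Several works come close to this question. Yang and Yuan [18] characterized the stronger GUS property on $\mathcal K^n$. Their conditions include the nonnegativity of $\langle u,Mu\rangle$ and $\langle u,M^{-1}u\rangle$ on the whole boundary of the cone, and we borrow from them the idea of treating $M$ and $M^{-1}$ side by side. An equivalent reformulation of the P-property appears in Chua and Yi [6]. The closest work is that of Miao and Chen [14]. Their main theorem states that $M$ has the P-property if and only if $I-V+VM$ is injective on the span of a Jordan frame of $z$, for every $z\in\mathbb R^n$ and every generalized Jacobian $V$ of the projection onto $\mathcal K^n$ at $z$. This is still an infinite family of conditions. We know of no earlier finite list of inequalities that decides the P-property for every $M$.

In this paper we give such a list, and we study what happens for products of cones.

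- On a single cone, the P-property is equivalent to $\det M>0$ together with at most $2n-2$ explicit inequalities for $M$ and at most $2n-2$ for $M^{-1}$ (Theorem 3.1). Degenerate matrices are included.
- The condition in [14] is equivalent to the P-property together with $\langle u,Mu\rangle>0$ for all nonzero boundary vectors $u$ (Theorem 3.2). For every $n\ge3$ this is strictly stronger than the P-property (Example 3.1). Thus our test also corrects the main theorem of [14].
- On a product of $r$ cones with rational data, the P-property is decidable in polynomial time for fixed $r$. The order of the exponent is optimal under the exponential time hypothesis. For arbitrarily many cones of dimension three, the problem is $\forall\mathbb R$-complete (Theorem 4.1). On the orthant, by comparison, it is co-NP-complete [8].

We end this section with the notation and the plan of the paper. The inner product and the norm are Euclidean, $G^\dagger$ is the Moore–Penrose inverse of $G$, and $J:=\operatorname{diag}(1,-1,\dots,-1)$. We write $x\preceq0$ when $-x$ lies in the cone. Section 2 collects background material. Section 3 proves the finite test and compares it with [14]. Section 4 treats products of cones, and Section 5 applies the test to absolute value equations.

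## 2. Preliminaries

We refer to [9,11] for the following facts. The Jordan product associated with $\mathcal K^n$ is
$$x\circ y:=(\langle x,y\rangle,\ x_1y_2+y_1x_2),$$
and its identity is $e=(1,0)$. A *Jordan frame* is a pair $e_i=\frac12(1,(-1)^i\omega)$, $i=1,2$, where $\|\omega\|=1$. Every $x$ can be written as $\lambda_1e_1+\lambda_2e_2$ in some frame. The coefficients are the *spectral values* $x_1\pm\|x_2\|$, and we do not order them. We put $|x|:=|\lambda_1|e_1+|\lambda_2|e_2$. The projections of $x$ and $-x$ onto the cone are $x^\pm=(|x|\pm x)/2$.

Two vectors $x,y$ *operator commute* (briefly, *commute*) if and only if $x_2$ and $y_2$ are linearly dependent. Equivalently, they have a common frame. If $x=\lambda_1e_1+\lambda_2e_2$ and $y=\mu_1e_1+\mu_2e_2$, then
$$x\circ y=\lambda_1\mu_1e_1+\lambda_2\mu_2e_2,\qquad \langle x,y\rangle=\tfrac12(\lambda_1\mu_1+\lambda_2\mu_2). \tag{2}$$
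On a product $\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$, these notions are understood block by block.

**Definition 2.1** ([11]). The matrix $M$ has the *P-property* if $x=0$ is the only vector that commutes with $Mx$ and satisfies $x\circ Mx\preceq0$.

Next, we recall the condition of [14]. Given a frame, let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto $\mathbb Re_1$ and $\mathbb Re_2$, and let $\Pi_3:=I-\Pi_1-\Pi_2$. For $z_2\ne0$, take the frame with $\omega=z_2/\|z_2\|$. The matrices $V\in\partial(z^+)$ listed in [14, Theorem 2.1] are then as follows, where $t$ ranges over $[0,1]$.

| Position of $z$ | $V$ |
|---|---|
| $z_2=0$ | $tI$ |
| $z_2\neq0$, $z\in\operatorname{int}(-\mathcal K^n)$ | $0$ |
| $z_2\neq0$, $z\in\operatorname{int}\mathcal K^n$ | $I$ |
| $z\notin\mathcal K^n\cup(-\mathcal K^n)$ | $\Pi_2+\frac12(1+z_1/\Vert z_2\Vert)\Pi_3$ |
| $z_2\ne0$, $z\in\operatorname{bd}(-\mathcal K^n)$ | $t\Pi_2$ |
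| $z_2\ne0$, $z\in\operatorname{bd}\mathcal K^n$ | $t\Pi_1+\Pi_2+\Pi_3$ |

For $z_2\neq0$ this is Clarke's generalized Jacobian. For $z_2=0$ we simply adopt the list of [14]. Let $\Omega(z)$ be the set of vectors that share a frame with $z$. The condition of [14, Theorem 3.1] reads
$$(I-V+VM)x\ne0\quad\text{for all } z\in\mathbb R^n,\ V\in\partial(z^+),\ 0\ne x\in\Omega(z). \tag{3}$$
The map $V\mapsto I-V$ exchanges the lists for $z$ and $-z$. Hence the variant with $M+V(I-M)$ in [14, Theorem 3.2] is the same condition.

Sections 4 and 5 use the published results below. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of polynomial systems with integer coefficients. It contains NP, and $\forall\mathbb R$ is the class of its complements.

**Theorem 2.1.**

(a) ([11]; see also [5, Proposition 7]) If $M$ has the P-property, then (1) has a nonempty compact solution set for every $q$.

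(b) ([12, Theorem 1.2 and Corollary 1.6]) Let $Q_1,\dots,Q_k$ be integer polynomials of degree at most two in $\nu$ variables, and let $F$ be an integer polynomial of degree $d$ in $k$ variables. Whether $F(Q_1,\dots,Q_k)$ has a real zero can be decided in $(d\nu)^{O(k)}$ arithmetic operations. The bit sizes involved are at most $(d\nu)^{O(k)}$ times that of the input.

(c) ([1, Theorem 7]) It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution with all variables in $[1/2,2]$.

(d) ([4]) Unless the exponential time hypothesis (ETH) fails, there is no computable function $\psi$ for which the existence of a $k$-clique in a graph with $\nu$ vertices can be decided in time $\psi(k)\nu^{o(k)}$.

## 3. Finitely many conditions for $M$ having the P-property in SOCLCP$(M,q)$

Throughout this section the cone is $\mathcal K^n$ with $n\ge2$. Write
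$$M=\begin{bmatrix}a&b^T\\ c&D\end{bmatrix},\qquad D\in\mathbb R^{(n-1)\times(n-1)},$$
and define
$$\Gamma(M):=\{x\mid \|x\|=1,\ x\text{ and }Mx\text{ commute}\},$$
$$B(M):=\{u=(1,\omega)\mid \|\omega\|=1,\ u\text{ and }Mu\text{ commute}\}.$$

Our first lemma says that $\Gamma(M)$ behaves like a connected set once $x$ and $-x$ are identified. This is what will reduce the P-property to a condition on boundary vectors.

**Lemma 3.1.** *Let $f:\Gamma(M)\to\mathbb R$ be continuous, even and nowhere zero. Then $f$ has constant sign.*

**Proof.** For $\theta\in[0,\pi]$, let $S_\theta$ be the unit sphere of the subspace
$$\{x\in\mathbb R^n\mid \cos\theta\;x_2=\sin\theta\;(Mx)_2\}.$$
The subspace is defined by $n-1$ linear equations, so $S_\theta\neq\emptyset$. Moreover, $\Gamma(M)$ is the union of the sets $S_\theta$. Each $S_\theta$ is either connected or a pair of antipodal points, so $f$ has a single sign on it. Let $\Theta_+$ and $\Theta_-$ be the sets of those $\theta$ for which this sign is positive and negative, respectively.

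Suppose $\theta_k\in\Theta_+$ and $\theta_k\to\theta$. Choose $x^k\in S_{\theta_k}$. A subsequence converges to some $x\in S_\theta$ with $f(x)\ge0$, and hence $f(x)>0$. Thus $\Theta_+$ is closed, and so is $\Theta_-$ by the same argument. The two sets partition $[0,\pi]$, so one of them is empty. □

The set $B(M)$ may be infinite, but it splits into finitely many parts on which $\langle u,Mu\rangle$ can be minimized in closed form. For $\alpha\in\mathbb R$, put $G_\alpha:=D-\alpha I$ and $w_\alpha:=G_\alpha^\dagger c$. Define
$$H(M):=\begin{bmatrix}D^T&I\\ cc^T&D\end{bmatrix},$$
$$\Sigma(M):=\{\alpha\in\mathbb R\mid \alpha\text{ is an eigenvalue of }H(M),\ G_\alpha G_\alpha^T-cc^T\text{ is positive semidefinite}\}.$$
Since $H(M)$ has order $2n-2$, the set $\Sigma(M)$ has at most $2n-2$ elements. For $\alpha\in\Sigma(M)$, let
$$\varphi_M(\alpha):=a+\alpha-b^Tw_\alpha-\sqrt{1-\|w_\alpha\|^2}\;\big\|(I-G_\alpha^\dagger G_\alpha)b\big\|. \tag{4}$$
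The next proof shows that the square root is real. The matrix $H(M)$ is a nonsymmetric version of the linearization that Gander, Golub and von Matt [10] used for a secular equation. Similar equations govern Lorentz eigenvalues [17].

**Lemma 3.2.** *We have $\langle u,Mu\rangle>0$ for all $u\in B(M)$ if and only if $\varphi_M(\alpha)>0$ for all $\alpha\in\Sigma(M)$.*

**Proof.** Let $u=(1,\omega)$ with $\|\omega\|=1$. Then $u\in B(M)$ if and only if $c+D\omega=\alpha\omega$ for some real $\alpha$, that is,
$$G_\alpha\omega=-c,\qquad\|\omega\|=1. \tag{5}$$
In that case $\langle u,Mu\rangle=a+\alpha+b^T\omega$. It suffices to show that (5) is solvable exactly when $\alpha\in\Sigma(M)$, and that the minimum of $a+\alpha+b^T\omega$ over its solutions is $\varphi_M(\alpha)$.

Fix $\alpha$ and write $G=G_\alpha$, $w=w_\alpha$. The equation $(H(M)-\alpha I)(y,v)=0$ says that $v=-G^Ty$ and $(GG^T-cc^T)y=0$. Hence $\alpha\in\Sigma(M)$ if and only if $GG^T-cc^T$ is positive semidefinite and singular.

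If (5) holds, then $GG^T-cc^T=G(I-\omega\omega^T)G^T$ has both properties.

Conversely, let $\alpha\in\Sigma(M)$. Then $|c^Ty|\le\|G^Ty\|$ for all $y$. Therefore $c\perp\ker G^T$, which gives $c=Gw$. Since $w$ lies in the range of $G^T$, we may choose $y$ with $G^Ty=w$. This yields $\|w\|^2=c^Ty\le\|w\|$, so $\|w\|\le1$. If $G$ is invertible, the singularity of $G(I-ww^T)G^T$ forces $\|w\|=1$. Otherwise $\ker G\ne\{0\}$. In both cases the solution set of (5) is the nonempty set
$$\{-w+h\mid h\in\ker G,\ \|h\|^2=1-\|w\|^2\}.$$
As $I-G^\dagger G$ is the orthogonal projector onto $\ker G$, minimizing over this set gives (4). □

We can now prove the main theorem.

**Theorem 3.1.** *Let $n\ge2$ and $M\in\mathbb R^{n\times n}$. The following statements are equivalent.*

(a) *$M$ has the P-property on $\mathcal K^n$.*

(b) *$\det M>0$, and $\langle u,Lu\rangle>0$ for $L\in\{M,M^{-1}\}$ and all $u\in B(L)$.*

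(c) *$\det M>0$, and $\varphi_L(\alpha)>0$ for $L\in\{M,M^{-1}\}$ and all $\alpha\in\Sigma(L)$.*

*Statement* (c) *consists of at most $4n-3$ inequalities. If $n$ is even, $\det M>0$ may be weakened to $\det M\ne0$ in* (b) *and* (c).

**Proof.** Lemma 3.2, applied to $M$ and to $M^{-1}$, shows that (b) and (c) are equivalent.

"(a) ⇒ (b)" If $Mx=\lambda x$ with $x\neq0$ and $\lambda\le0$, then $x$ commutes with $Mx$ and $x\circ Mx=\lambda\,x\circ x\preceq0$. This contradicts (a). So every real eigenvalue of $M$ is positive, and $\det M>0$. Definition 2.1 is symmetric in $x$ and $Mx$, so $M^{-1}$ has the P-property too.

Let $L\in\{M,M^{-1}\}$ and $u\in B(L)$. In a common frame, $u=2e_2$ and $Lu=\mu_1e_1+\mu_2e_2$. By (2), $u\circ Lu=2\mu_2e_2$ and $\langle u,Lu\rangle=\mu_2$. The P-property of $L$ gives $\mu_2>0$.

"(b) ⇒ (a)" For $x\in\Gamma(M)$, let $f(x)$ be the larger spectral value of $x\circ Mx$. The function $f$ is continuous and even, and (a) says that $f>0$ on $\Gamma(M)$. If $x=\lambda_1e_1+\lambda_2e_2$ and $Mx=\mu_1e_1+\mu_2e_2$, then (2) gives
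$$f(x)=\max\{\lambda_1\mu_1,\lambda_2\mu_2\}\ge\langle x,Mx\rangle. \tag{6}$$

We first show that $f$ has no zero. Suppose $f(x)=0$. After relabeling the frame, we have $\lambda_1\mu_1=0$.

- If $\lambda_1=0$, then $x$ is a nonzero multiple of $2e_2$, and $2e_2\in B(M)$.
- If $\mu_1=0$, then $Mx$ is a nonzero multiple of $2e_2$. It commutes with $M^{-1}(Mx)=x$, so $2e_2\in B(M^{-1})$.

In either case (b) gives $\langle x,Mx\rangle>0$, which contradicts (6).

By Lemma 3.1, $f$ has constant sign. In view of (6), it remains to find one $x\in\Gamma(M)$ with $\langle x,Mx\rangle>0$.

**Case 1** ($n$ odd). The polynomial $\det(M-tI)$ is positive at $t=0$ and tends to $-\infty$ as $t\to\infty$. Hence $M$ has a positive eigenvalue, and we take a corresponding unit eigenvector.

**Case 2** ($n$ even). The matrix $D$ has odd order, so it has a real unit eigenvector $\omega$. Both $e$ and $(0,\omega)$ belong to $\Gamma(M)$, and the even function $x_1^2-\|x_2\|^2$ takes opposite signs at these two points. By Lemma 3.1, this function vanishes at some $x\in\Gamma(M)$. Such an $x$ is a nonzero multiple of an element of $B(M)$, so $\langle x,Mx\rangle>0$.

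This proves (a). The sign of $\det M$ was used only in Case 1, which gives the last assertion. □

In the generic situation, the test involves determinants only.

**Corollary 3.1.** *Let $\det M>0$. For $L\in\{M,M^{-1}\}$, let $D_L$ be the lower right block of $L$ of order $n-1$, and assume that $D_L$ and $H(L)$ have no common real eigenvalue. Then $M$ has the P-property if and only if*
$$\det(L+\alpha J)\,\det(D_L-\alpha I)>0$$
*for both choices of $L$ and every real eigenvalue $\alpha$ of $H(L)$.*

**Proof.** Consider $L=M$; the other case is identical. At a real eigenvalue $\alpha$ of $H(M)$, the matrix $G_\alpha$ is invertible and $G_\alpha(I-w_\alpha w_\alpha^T)G_\alpha^T$ is singular. Thus $\|w_\alpha\|=1$ and $\alpha\in\Sigma(M)$. By the Schur complement formula,
$$\varphi_M(\alpha)=a+\alpha-b^TG_\alpha^{-1}c=\frac{\det(M+\alpha J)}{\det(D-\alpha I)}.$$
Now apply Theorem 3.1. □

**Remark 3.1.** For $n=2$, statement (b) says that the determinant of $M$ and the diagonal entries of $M$ and $M^{-1}$, in the basis $e_1,e_2$, are positive. So it reduces to the principal minor test.

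For general $n$, all $4n-3$ inequalities can be present. Take $a=1$, $b=0$, $D=\operatorname{diag}(1,\dots,n-1)$ and $c=\varepsilon(1,\dots,1)$ with $\varepsilon>0$ small. The equation $\sum_i\varepsilon^2/(\alpha-i)^2=1$ has two roots near each pole, and these roots lie in $\Sigma(M)$. The same argument applies to $M^{-1}$.

We turn to the comparison with [14].

**Theorem 3.2.** *Let $n\ge2$. Condition* (3) *holds if and only if $M$ has the P-property and*
$$\langle u,Mu\rangle>0\quad\text{for all }0\ne u\in\operatorname{bd}\mathcal K^n. \tag{7}$$

**Proof.** Every $V$ in the table has the form $t_1\Pi_1+t_2\Pi_2+t_3\Pi_3$ with $t_i\in[0,1]$. When $z_2=0$, we use a frame of the vector $x$ under consideration. For $x=\lambda_1e_1+\lambda_2e_2$, write $Mx=\mu_1e_1+\mu_2e_2+\Pi_3Mx$. Then $(I-V+VM)x=0$ is equivalent to
$$(1-t_i)\lambda_i+t_i\mu_i=0\quad(i=1,2),\qquad t_3\Pi_3Mx=0. \tag{8}$$

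"⇐" Suppose (8) holds with $x\ne0$. Its first two equations imply $\lambda_i\mu_i\le0$ for $i=1,2$. If $t_3>0$, then $x$ commutes with $Mx$, contrary to the P-property. If $t_3=0$, the table shows that $t_1=0$, and so $\lambda_1=0$. Then $x$ is a nonzero multiple of $e_2$ with $\langle x,Mx\rangle\le0$, contrary to (7).

"⇒" Taking $V=tI$ with $0<t\le1$ shows that $M$ has no eigenvalue in $(-\infty,0]$. Hence $\det M>0$.

Suppose $\langle e_2,Me_2\rangle\le0$ for some frame. Take $x=e_2$, so that $\mu_2\le0$. Then (8) holds for $z=-e_1$ and $V=t\Pi_2$ with $t=1/(1-\mu_2)$. This contradicts (3) and proves (7).

Finally, suppose $2e_1\in B(M^{-1})$ and $\langle e_1,M^{-1}e_1\rangle\le0$ for some frame. Then $x:=M^{-1}e_1=\lambda_1e_1+\lambda_2e_2$ with $\lambda_1\le0$. Now (8) holds for $z=e_2$ and $V=t\Pi_1+\Pi_2+\Pi_3$ with $t=-\lambda_1/(1-\lambda_1)$. This again contradicts (3).

We have verified statement (b) of Theorem 3.1, so $M$ has the P-property. □

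In the next two examples we use
$$R:=\begin{bmatrix}-2&-1\\1&-2\end{bmatrix},$$
which has determinant $5$ and no real eigenvalue.

**Example 3.1.** Let $n\ge3$ and $M=\operatorname{diag}(1,R,I_{n-3})$. For both $M$ and $M^{-1}$ we have $a=1$ and $b=c=0$. Equation (5) has no solution if $n=3$. If $n>3$, it is solvable only for $\alpha=1$, where $\varphi=2$. By Theorem 3.1, $M$ has the P-property.

Now take
$$z=(-1,1,0,\dots,0),\qquad x=(1,1,0,\dots,0)\in\Omega(z),\qquad V=\tfrac23\Pi_2=\tfrac13xx^T\in\partial(z^+).$$
Since $\langle x,Mx\rangle=-1$, we obtain
$$(I-V+VM)x=x-\tfrac23x-\tfrac13x=0.$$
So the "only if" parts of [14, Theorems 3.1 and 3.2] fail for every $n\ge3$. They fail on a whole neighborhood of $M$, because the P-property is an open condition by compactness of the unit sphere, and $\langle x,Mx\rangle<0$ persists under small perturbations.

The difficulty lies in Case 5 of the proof of [14, Theorem 3.1]. There $Mx$ is expanded in the frame of $z$, although (8) does not control $\Pi_3Mx$ when $t_3=0$.

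**Example 3.2.** Let $n\ge3$ and
$$M=\operatorname{diag}\left(\begin{bmatrix}5&0&0\\1&-2&-1\\2&1&-2\end{bmatrix},\ I_{n-3}\right).$$
Here $\det M=25$. Solving (5) gives $\Sigma(M)\subseteq\{-4,0,1\}$, and $\varphi_M(\alpha)=5+\alpha>0$ on this set. However, for $x=(1,-2,0,\dots,0)$ we have
$$Mx=(5,5,0,\dots,0),\qquad x\circ Mx=(-5,-5,0,\dots,0)\preceq0.$$
These vectors commute, so the P-property fails. Hence the inequalities for $M^{-1}$ cannot be omitted from Theorem 3.1. By symmetry, neither can those for $M$.

For odd $n$, the matrix $\operatorname{diag}(-1,R,\dots,R)$ has $\Sigma(M)=\Sigma(M^{-1})=\emptyset$ and a negative eigenvalue. So the sign of the determinant is also needed in that case.

## 4. The complexity of the P-property over products of second-order cones

In this section the cone is $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$, with $n_j\ge2$ and $n=\sum_jn_j$. The matrix $M$ is rational, and $\operatorname{size}(M)$ denotes its bit length. If all $n_j=2$, a rational change of basis turns the P-property into the P-matrix property, whose recognition is co-NP-complete [8]. We show that the problem becomes $\forall\mathbb R$-complete as soon as dimension three is allowed.

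Write $h\trianglelefteq p$ if, in each block, $h$ and $p$ have a common frame in which
$$h=\kappa_1e_1+\kappa_2e_2,\qquad p=\rho_1e_1+\rho_2e_2,\qquad |\kappa_i|\le|\rho_i|\quad(i=1,2).$$
The relation is preserved when both vectors are multiplied by the same real number. Also, $h\trianglelefteq0$ forces $h=0$. From $(\lambda+\mu)^2-(\lambda-\mu)^2=4\lambda\mu$ we obtain
$$x,y\text{ commute and }x\circ y\preceq0\iff x+y\trianglelefteq x-y. \tag{9}$$

Suppose that $I+N$ is invertible, and let $M=(I+N)^{-1}(I-N)$. Then $y=Mx$ means $x-y=N(x+y)$, and the map $x\mapsto x+Mx=2(I+N)^{-1}x$ is bijective. Therefore
$$M\text{ lacks the P-property}\iff h\trianglelefteq Nh\text{ for some }h\ne0. \tag{10}$$
For the orthant, this use of the Cayley transform is classical; see Rump [16].

**Lemma 4.1.** *In a single second-order cone, the following hold.*

(a) *If $h\trianglelefteq(0,v)$, then $h_2=\delta v$ for some $\delta\in[-1,1]$. Conversely, $(0,\delta v)\trianglelefteq(0,v)$ for every such $\delta$.*

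(b) *If $h\trianglelefteq(2,1,v)$ and $\gamma$ is the second coordinate of $h$, then $|\gamma|\le2$, with equality only if $v=0$. Moreover, $(1,2,0)\trianglelefteq(2,1,0)$.*

**Proof.** If $h\trianglelefteq p$, then
$$\|h_2\|=\tfrac12|\kappa_2-\kappa_1|\le\tfrac12(|\rho_1|+|\rho_2|)=\max\{|p_1|,\|p_2\|\}.$$
In addition, $h_2$ is a multiple of $p_2$ when $p_2\ne0$. This proves the first part of (a), and the converse is immediate.

In (b), we get $h_2=\gamma(1,v)$ and
$$|\gamma|\le\max\Big\{\frac{2}{\sqrt{1+\|v\|^2}},\,1\Big\}.$$
Finally, $(1,2,0)$ and $(2,1,0)$ have spectral values $-1,3$ and $1,3$ in their common frame. □

Part (a) multiplies several numbers by one unknown parameter, and part (b) tests whether a vector is zero. Encoding polynomials by repeated scalar parameters is a familiar device in robust control [15], and singularity of a matrix with variable entries is known to be $\exists\mathbb R$-complete [3]. The zero test (b) is what lets us work with cones of dimension three.

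A *scheme* with parameters $\delta_1,\dots,\delta_k$ consists of

- *rules* $s_l=\delta_{j(l)}\,\ell_l(s_0,\dots,s_{l-1})$ for $l=1,\dots,\Lambda$, where each $\ell_l$ is a rational linear form;
- *tests* $T_i:\mathbb R^{\Lambda+1}\to\mathbb R^{t_i}$ for $i=1,\dots,m$, which are rational linear maps, with $m\ge1$.

Let $d_j\ge1$ be the number of rules that use $\delta_j$. The scheme is *feasible* if, for some $\delta\in[-1,1]^k$, the vector $s$ computed from $s_0=1$ satisfies $T_is=0$ for all $i$.

**Lemma 4.2.** *From a scheme one can compute, in polynomial time, a rational matrix $M$ that lacks the P-property on*
$$\mathcal K^3\times\prod_{j=1}^k\mathcal K^{1+d_j}\times\prod_{i=1}^m\mathcal K^{2+t_i}$$
*if and only if the scheme is feasible.*

**Proof.** We name some coordinates of a vector $h$ and define a linear map $N$ by the following table. Asterisks stand for unnamed coordinates.

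| Block | $h$ | $Nh$ |
|---|---|---|
| first | $(*,s_0,*)$ | $\big(0,\frac1{2m}\sum_i\gamma_i,0\big)$ |
| parameter $j$ | $\big(*,(s_l)_{j(l)=j}\big)$ | $\big(0,(\ell_l(s))_{j(l)=j}\big)$ |
| test $i$ | $(*,\gamma_i,*)$ | $(2s_0,\,s_0,\,T_is)$ |

Suppose the scheme is feasible, and let $s$ be a corresponding vector. Take the three kinds of blocks of $h$ to be
$$(0,1,0),\qquad \big(0,(s_l)_{j(l)=j}\big),\qquad (1,2,0).$$
Then $h\neq0$, and $h\trianglelefteq Nh$ by Lemma 4.1.

Conversely, let $h\ne0$ and $h\trianglelefteq Nh$. By Lemma 4.1(a), the rules hold for some $\delta\in[-1,1]^k$.

We claim that $s_0\neq0$. Otherwise the rules give $s=0$. The parameter and test blocks of $Nh$ then vanish, and hence so do those of $h$. In particular, all $\gamma_i=0$. So the first blocks of $Nh$ and of $h$ vanish as well, and $h=0$, a contradiction.

We may therefore scale $h$ so that $s_0=1$. Lemma 4.1(a), applied to the first block, gives $|\sum_i\gamma_i|\ge2m$. By Lemma 4.1(b), every $|\gamma_i|$ equals $2$ and every $T_is$ vanishes. Thus the scheme is feasible.

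It remains to check that $I+N$ is invertible. Suppose $Nh=-h$ with $h\ne0$. Then $h\trianglelefteq Nh$, so we may again assume $s_0=1$. The test blocks give $\gamma_i=-1$ for all $i$. The first block then gives $-1=-\frac12$, which is absurd.

Now $M:=(I+N)^{-1}(I-N)$ has the required property by (10). □

**Theorem 4.1.** *Consider the problem of deciding whether a rational matrix $M$ has the P-property on $\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$.*

(a) *It can be solved in time $n^{O(r)}\operatorname{size}(M)^{O(1)}$.*

(b) *Unless ETH fails, it cannot be solved in time $\psi(r)\operatorname{size}(M)^{o(r)}$ for any computable function $\psi$.*

(c) *It is $\forall\mathbb R$-complete, even when all $n_j=3$. In particular, it is not in co-NP unless $\exists\mathbb R=\mathrm{NP}$.*

**Proof.** (a) Multiplying $M$ by a positive integer, we may assume that it has integer entries. Let $(\xi,\bar x)$ and $(\eta,\bar y)$ be corresponding blocks of $x$ and $Mx$, and put
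$$X=\|\bar x\|^2,\qquad Y=\|\bar y\|^2,\qquad Z=\langle\bar x,\bar y\rangle.$$
The two blocks commute and have Jordan product $\preceq0$ if and only if there are real numbers $\sigma,\tau$ with
$$XY=Z^2,\qquad \xi\eta+Z=-\sigma^2,\qquad (\xi\eta+Z)^2-\xi^2Y-2\xi\eta Z-\eta^2X=\tau^2.$$
Impose these equations in every block, together with the normalization $\sum(\xi^2+X)=1$, where the sum runs over the blocks. The resulting system is solvable exactly when $M$ lacks the P-property.

The sum of the squared residuals is a polynomial of degree at most $8$ in the $7r$ quantities $\xi,\eta,X,Y,Z,\sigma,\tau$. Each of these has degree at most two in the $n+2r$ unknowns. So Theorem 2.1(b) applies. The same system shows that the problem belongs to $\forall\mathbb R$.

(b) Take a graph with vertex set $W=\{1/\nu,2/\nu,\dots,1\}$, and let $2\le k\le\nu$. By Lagrange interpolation, compute a polynomial $g$ of degree less than $\nu$ in each of two variables such that, on $W\times W$, it equals $1$ at adjacent pairs and $0$ at all other pairs, including the diagonal.

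Use $k$ parameters, and introduce one rule for each of the monomials
$$\delta_i^{\beta}\quad\text{and}\quad\delta_i^{\beta}\delta_j^{\beta'}\qquad(i<j,\ 1\le\beta,\beta'\le\nu).$$
If they are ordered by degree, each is a parameter times $s_0$ or times an earlier monomial. Use a single test, with components
$$\prod_{v\in W}(\delta_i-v)\quad(1\le i\le k),\qquad g(\delta_i,\delta_j)-1\quad(1\le i<j\le k).$$
These are linear in $s_0=1$ and the listed monomials.

The scheme has size $\nu^{O(1)}$, and it is feasible exactly when the graph has a $k$-clique. Lemma 4.2 produces an instance with $r=k+2$ cones. The claim follows from Theorem 2.1(d).

(c) Membership was shown in (a). For hardness, take a nonempty system as in Theorem 2.1(c), and build a scheme as follows.

- For each variable $\xi_i$, introduce a parameter $\delta_i$ with the two rules $s=\delta_is_0$ and $s'=\delta_i\cdot0$. The second rule only pads the dimension. Represent $\xi_i$ by the linear form $\frac54s_0+\frac34s$, which ranges over $[1/2,2]$.
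- For an equation $\xi_i=1$ or $\xi_i+\xi_j=\xi_l$, introduce the scalar test $\xi_i-s_0$ or $\xi_i+\xi_j-\xi_l$.
- For an equation $\xi_i\xi_j=1$, introduce a new parameter $\delta$ with the rules $s=\delta\cdot2s_0$ and $s'=\delta\cdot2\xi_j$, and the two scalar tests $s-\xi_i$ and $s'-s_0$.

The last two tests hold exactly when $\delta=\xi_i/2$ and $\xi_i\xi_j=1$, and this value of $\delta$ lies in $[-1,1]$. Hence the scheme is feasible if and only if the system is solvable. Every parameter occurs in two rules and every test is scalar, so all cones in Lemma 4.2 have dimension three. □

The hardness passes to semidefinite problems. On the space $\mathcal S^m$ of real symmetric matrices, a linear map $L$ has the P-property if $XL(X)=L(X)X\preceq0$ implies $X=0$.

**Corollary 4.1.** *With $m$ part of the input, deciding the P-property of a rational linear map on $\mathcal S^m$ is $\forall\mathbb R$-complete.*

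**Proof.** Failure of the property says that there are $X$ and $C$ with $\operatorname{tr}X^2=1$ and $XL(X)=L(X)X=-CC^T$. So the problem belongs to $\forall\mathbb R$.

For hardness, we use the Jordan isomorphism
$$(x_1,x_2,x_3)\mapsto\begin{bmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{bmatrix}.$$
It lets us regard an instance $M$ of Theorem 4.1(c) as a map on the matrices in $\mathcal S^{2r}$ that are block diagonal with $2\times2$ blocks. Let $E$ be the map that deletes all entries outside these blocks, and put
$$L(X):=M(E(X))+X-E(X).$$
Since $L$ extends $M$, it lacks the P-property whenever $M$ does.

Conversely, let $X\ne0$ commute with $Y=L(X)$, and let $XY\preceq0$. The matrix $p=X-Y$ is block diagonal. It commutes with $h=X+Y$, and $h^2\preceq p^2$. Applying $E$, we see that $E(h)$ commutes with $p$ and that
$$E(h)^2\preceq E(h^2)\preceq p^2.$$
For $x=E(X)$ we have $x-M(x)=p$ and $x+M(x)=E(h)$. Hence $x$ commutes with $M(x)$, and $4xM(x)=E(h)^2-p^2\preceq0$. Finally, $x=0$ would give $Y=X$ and $X^2\preceq0$, which is impossible. So $M$ lacks the P-property. □

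## 5. Application

We return to a single cone $\mathcal K^n$ and consider the absolute value equation
$$Ax-|x|=d, \tag{11}$$
where $A\in\mathbb R^{n\times n}$ and $d\in\mathbb R^n$. Its conversion to a complementarity problem goes back to Mangasarian and Meyer [13] for the orthant and is given in [14, Section 4] for $\mathcal K^n$. Combining this conversion with Theorem 3.1 yields a finite test for (11).

**Theorem 5.1.** *The following statements are equivalent.*

(a) *There is no $d$ for which* (11) *has two distinct solutions that commute.*

(b) *$A+I$ is invertible, and $M:=(A+I)^{-1}(A-I)$ satisfies the inequalities of Theorem* 3.1(c).

*If they hold, then* (11) *has a nonempty compact solution set for every $d$.*

**Proof.** We first show that (a) fails if and only if $Ap\trianglelefteq p$ for some $p\ne0$. If $x\neq x'$ are commuting solutions, then $p=x-x'$ satisfies $Ap=|x|-|x'|\trianglelefteq p$.

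Conversely, let $0\ne p=\sum_i\rho_ie_i$ and $Ap=\sum_i\kappa_ie_i$ with $|\kappa_i|\le|\rho_i|$. Put
$$x=\sum_{i=1}^2\operatorname{sgn}(\rho_i)\frac{|\rho_i|+\kappa_i}2\,e_i,\qquad x'=-\sum_{i=1}^2\operatorname{sgn}(\rho_i)\frac{|\rho_i|-\kappa_i}2\,e_i.$$
Then $x-x'=p$ and $|x|-|x'|=Ap$. So $x$ and $x'$ are distinct commuting solutions for the same $d$.

If $A+I$ is singular, a nonzero vector $p$ in its kernel satisfies $Ap=-p\trianglelefteq p$. Then (a) and (b) both fail. Otherwise, $y=Mx$ means $x+y=A(x-y)$, and the map $x\mapsto x-Mx=2(A+I)^{-1}x$ is bijective. By (9), statement (a) is equivalent to the P-property of $M$. By Theorem 3.1, it is equivalent to (b).

Finally, substituting $x=x^+-x^-$ and $|x|=x^++x^-$ turns (11) into
$$x^-=Mx^+-(A+I)^{-1}d.$$
Put $q=-(A+I)^{-1}d$. The solutions of (11) are therefore the vectors $v-(Mv+q)$, where $v$ solves SOCLCP$(M,q)$. Theorem 2.1(a) completes the proof. □

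**Example 5.1.** For $\varepsilon\ne0$, let
$$A=\begin{bmatrix}2&0&0\\0&0&-\varepsilon\\0&\varepsilon&0\end{bmatrix}.$$
Then $M=\operatorname{diag}(\frac13,D)$, where $D$ has the nonreal eigenvalues $(\varepsilon^2-1\pm2i\varepsilon)/(1+\varepsilon^2)$. Thus $\det M=\frac13$ and $\Sigma(M)=\Sigma(M^{-1})=\emptyset$. By Theorem 5.1, equation (11) is solvable for every $d$, although the least singular value of $A$ can be arbitrarily small.

For $|\varepsilon|\le1/\sqrt2$, condition (3) does not detect this. Indeed, for $u=(1,\omega)$ with $\|\omega\|=1$,
$$\langle u,Mu\rangle=\frac13+\frac{\varepsilon^2-1}{1+\varepsilon^2}\le0,$$
so (7) fails.
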